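\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{problem*}{Problem}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\SX}{S_{X^*}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\cconv}{\overline{\mathrm{conv}}\,}
\newcommand{\conv}{\mathrm{conv}\,}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Instability under translations of subspaces]{Instability of a
convex feasibility problem under translations of subspaces of $\ell_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

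\begin{abstract}
The 2-sets convex feasibility problem asks for points at minimal
distance in two closed convex sets. De Bernardi, Miglierina and Molho
obtained norm stability of its solutions from local uniform rotundity
of one of the sets. We show that this hypothesis cannot be traded for
rotundity together with a general position of the other set.

Let $1<p<\infty$ and $q=p/(p-1)$. We construct in $\ell_p$ a rotund,
uniformly smooth body $A$ such that \emph{every} infinite-dimensional
closed subspace of codimension at least $2q+1$, finite or infinite, has
a convergent sequence of translates tangent to $A$ whose contact points
do not converge in norm. In particular, for a suitable equivalent rotund
norm on $\ell_2$, the metric projection onto every infinite-dimensional
closed subspace of codimension at least $5$ is discontinuous. No bounded
rotund body has this property for a codimension smaller than $2q-1$. Two
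codimensions remain undecided.
\end{abstract}

\maketitle

\section{Introduction}

Given two closed convex subsets $A$ and $B$ of a normed space, the
convex feasibility problem consists in finding a common point or, if
there is none, a pair of points realizing the distance between the sets.
Since the data are seldom known exactly, one would like the solutions of
nearby problems to be near a solution of the given one.

De Bernardi, Miglierina and Molho \cite{DMM} proved that, in finite
dimension, this happens as soon as the solution set is nonempty and
bounded. In an arbitrary normed space, they proved norm stability under
Attouch-Wets perturbations when $A$ is a body, the solution is a locally
uniformly rotund (LUR) point of $A$, and the sets are disjoint or meet
only at that point \cite[Theorem~4.5]{DMM}. They also exhibited two
unstable pairs in $\ell_2$. The later papers \cite{DM1,DM2,BDDM} study
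the stability of alternating projections for a given pair of sets.

In the examples of \cite{DMM}, the two sets are carefully aligned with
each other. The same is true of a classical example by Brown
\cite{Brown}, who built a rotund reflexive space containing one subspace
of codimension two with discontinuous metric projection. One may
therefore hope that the LUR assumption can be weakened to rotundity,
provided that the second set is in general position, or at least in some
well chosen position. The most favourable test for this hope is the
following. The set $A$ is a bounded, smooth, rotund body and is not
perturbed. The set $B$ is a closed affine subspace and is only
translated. All the problems involved have a unique solution.

We show that the hope fails even in this situation. Let $1<p<\infty$ and
let $q$ be the conjugate exponent. Arbitrarily close to the unit ball of
$\ell_p$, we find a single symmetric, rotund, uniformly smooth body $A$
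with the following property (Theorem~\ref{main}). If $Y$ is any
infinite-dimensional closed subspace whose codimension is infinite or at
least $2q+1$, then there are $x_n\to x$ such that $x_n+Y$ and $x+Y$ meet
$A$ in single points $a_n$ and $a$, and $\inf_n\|a_n-a\|>0$. In the norm
whose unit ball is $A$, none of these subspaces has a continuous metric
projection. Finite-dimensional subspaces have to be excluded, and so do
the codimensions smaller than $2q-1$ (Proposition~\ref{optimal}). We do
not settle the two integers in the interval $[2q-1,2q+1)$.

The closest earlier results that we know are due to Matou\v{s}ek and
Matou\v{s}kov\'a \cite{MM,Ma}. They renormed $\ell_2$, and then the
separable infinite-dimensional superreflexive spaces, so that the norm
is almost nowhere Fr\'echet differentiable. By duality, this gives
bodies whose contact point depends discontinuously on the supporting
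functional, at most functionals. Our problem requires two more things:
the discontinuity must persist when the functionals are confined to an
arbitrary annihilator $Y^\perp$, and the jump must be parallel to $Y$.
From \cite{MM} we take the idea of modifying a ball in ever new
directions, together with a summability estimate for the resulting caps.
In infinite codimension we use the distortion theorem of Odell and
Schlumprecht \cite{OS} and a coding in the style of \cite{MR,GM}.
Prescribing first-order data freely on a set of Cantor type is an idea
familiar from counterexamples to Sard's theorem (see, e.g.,
\cite{Bates}).

Section~\ref{prelim} contains the notation and two tools.
Sections~\ref{finite} and~\ref{infinite} treat finite and infinite
codimension, by different constructions. In Section~\ref{final} we merge
the two constructions into one body and discuss the restrictions on $Y$.

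\section{Notations and preliminaries}\label{prelim}

From now on, $1<p<\infty$, $X$ is the real space $\ell_p$ with its basis
$\{e_n\}$, and $X^*=\ell_q$. Subspaces are closed. We write $B_Z$ and
$S_Z$ for the closed unit ball and the unit sphere of a space $Z$. A
\emph{body} is a closed convex set with nonempty interior. As in
\cite{DMM}, we put
$$\m(A,B)=\{a\in A;\ \dist(a,B)=\dist(A,B)\}.$$
The gauge of a bounded closed convex symmetric set $C$ is denoted by
$\|\cdot\|_C$. It is lower semicontinuous, and it is finite exactly on
the linear span of $C$.

\begin{definition}
A nonempty bounded closed convex set $K\subset X$ is \emph{rotund} if
each $f\in X^*\setminus\{0\}$ attains its supremum on $K$ at exactly one
point. This point is denoted by $a_K(f)$.
\end{definition}

For bounded bodies this is the usual strict convexity. The following
fact is an immediate consequence of weak compactness.

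\begin{fact}\label{basic}
\begin{enumerate}
\item[(i)] If $K$ is rotund, every maximizing sequence for $f\neq0$ in
$K$ converges weakly to $a_K(f)$. Hence $a_K$ is norm-to-weak
continuous. It is norm continuous at each $f$ that strongly exposes $K$,
that is, whose maximizing sequences converge in norm.
\item[(ii)] If the sets $K_i$ are rotund and uniformly bounded, $t_i>0$
and $\sum t_i<\infty$, then $K=\sum t_iK_i$ is rotund and
$a_K=\sum t_ia_{K_i}$.
\end{enumerate}
\end{fact}

For $g\in\SX$, put $Jg=a_{B_X}(g)$. The map $J:\SX\to S_X$ is an odd
homeomorphism. Since $X^*$ is uniformly convex, for each $t>0$ there is
$\Delta(t)>0$ such that
\begin{equation}\label{uc}
g'(Jg)\leq1-\Delta(t)\quad\text{whenever }g,g'\in\SX,\ \|g-g'\|\geq t.
\end{equation}

Our first tool makes a set rotund without moving prescribed contact
points.

\begin{lemma}\label{sandwich}
Let $C\subset D$ be bounded closed convex symmetric subsets of $X$.
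Suppose that $C$ has dense linear span and that
$$\Xi=\{x\in C;\ \|x\|_D=1\}$$
contains no nontrivial segment. Then there is a symmetric rotund set $K$
with $C\subset K\subset D$. If moreover $C$ is a body, then each
$f\neq0$ with $a_K(f)\notin\Xi$ strongly exposes $K$.
\end{lemma}

\begin{proof}
Take $\gamma>0$ with $\gamma\|\cdot\|\leq\|\cdot\|_D$, and put
$$\nu_k=\max\bigl\{\|\cdot\|_D,\ (1-2^{-k})\|\cdot\|_C
+2^{-k}\gamma\|\cdot\|\bigr\},\qquad \nu=\sum_{k\geq1}2^{-k}\nu_k.$$
The function $\nu$ is even, sublinear and lower semicontinuous, and
$$\max\{\|\cdot\|_D,\tfrac12\|\cdot\|_C\}\leq\nu\leq\|\cdot\|_C.$$
Let $K=\{\nu\leq1\}$. If $\nu(x)=1$ and $x\notin\Xi$, then
$\|x\|_D<\|x\|_C<\infty$. Hence, for some $k$, the second term in the
definition of $\nu_k(x)$ is strictly larger than the first.

Suppose that $f\neq0$ attains its supremum on $K$ along a nontrivial
segment. This supremum is positive, so $\nu=1$ on the segment. The two
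gauges are continuous on the segment, and the segment is not contained
in $\Xi$. Thus, on a nontrivial subsegment, $\nu$ is the sum of a convex
function and a positive multiple of $\|\cdot\|$. Then $\|\cdot\|$ is
affine there. This contradicts the strict convexity of $X$, since
distinct points of the segment are not proportional. So $K$ is rotund.

Now let $C$ be a body and $x=a_K(f)\notin\Xi$. On a ball centred at $x$
we have $\nu=\nu'+4^{-k}\gamma\|\cdot\|$, with $\nu'$ convex and
continuous on $X$. Let $\{x_n\}\subset K$ be maximizing for $f$. For a
small fixed $t\in(0,1)$, the points $y_n=x+t(x_n-x)$ lie in that ball and
converge weakly to $x$. Since $\nu(y_n)\leq\nu(x)$ and
$\liminf\nu'(y_n)\geq\nu'(x)$, we get $\limsup\|y_n\|\leq\|x\|$. By
uniform convexity $y_n\to x$, and hence $x_n\to x$.
\end{proof}

Our second tool is the distortion theorem, in the following form.

\begin{theorem}[Odell and Schlumprecht]\label{OS}
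Let $\{\epsilon_j\}$ be a decreasing sequence of positive numbers. There
are sets $U_j\subset\SX$ and $V_j=J(U_j)\subset S_X$ $(j\in\N)$, each of
which meets every infinite-dimensional subspace of the respective space,
such that
$$|u(v)|\leq\epsilon_{\min\{i,j\}}\qquad(u\in U_i,\ v\in V_j,\ i\neq j).$$
\end{theorem}

Let us explain how this form is read off from \cite{OS} (see also
\cite[Chapter~13]{BL}). The proof of \cite[Theorem~1.2]{OS} provides
$\eta_j\downarrow0$ and sets $C_j\subset S_{\ell_2}$, at distance zero
from every infinite-dimensional subspace, such that
$\langle|x|,|y|\rangle\leq\eta_{\min\{i,j\}}$ for $x\in C_i$, $y\in C_j$,
$i\neq j$. Let $C_j'$ be the $\eta_j$-neighbourhood of $C_j$ in the
sphere. The Mazur maps $M_rx=\mathrm{sign}(x)|x|^{2/r}$ are uniform
homeomorphisms between the spheres and preserve block subspaces. So
$U_j=M_q(C'_j)$ and $V_j=M_p(C'_j)=J(U_j)$ meet every
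infinite-dimensional subspace. By H\"older's inequality,
$|\langle M_qx,M_py\rangle|\leq\langle|x|,|y|\rangle^{2/\max\{p,q\}}$.
It remains to pass to a subsequence.

\section{Contact points of parallel flats: the finite-codimensional
case}\label{finite}

In this section, $c$ is the least integer such that $c\geq2q+1$. We
denote by $|\cdot|$ the Euclidean norm of $\R^c$, by $\Sigma$ its unit
sphere, and by $\omega$ the normalized surface measure. Fix a dense
sequence $\{w_j\}$ in $\Sigma$ with $w_{2l-1}=w_{2l}$ for all $l$.

The next lemma concerns small balls attached to $\Sigma$. It says that,
after any $q$-summable displacement of their centres, infinitely many of
them protrude from all the others by an amount fixed in advance. Giving
the balls distinct radii is what prevents them from coinciding.

\begin{lemma}\label{balls}
There is a sequence $\mu_j\to0$ in $(0,1)$ with the following property.
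Let $s_j\in\R^c$ satisfy $s_{2l}=-s_{2l-1}$ and $\sum|s_j|^q<\infty$,
and put
$$H_j(\theta)=|\langle\theta,w_j+s_j\rangle|+2^{-j}\qquad
(\theta\in\Sigma).$$
Let $\Omega\subset\Sigma$ be nonempty and open. Then, for each
sufficiently large $m$, there are infinitely many $i\geq m$ for which
some $\theta\in\Omega$ satisfies
\begin{equation}\label{margin}
H_i(\theta)\geq\mu_i+\max\{1,H_j(\theta)\}\quad\text{for all }
j\geq m,\ j\neq i.
\end{equation}
\end{lemma}

\begin{proof}
Choose an increasing $\phi:\N\to\N$ such that
$\{w_{2l};\ N+1<2l\leq\phi(N)\}$ is an $N^{-2}$-net in $\Sigma$. Put
$$\tau_i=i^{-1}2^{-i-c\phi(i)},\qquad\mu_i=2^{-i-2}\tau_i^{q+1}.$$
Given $\{s_j\}$, let $t_j=|s_j|+2^{-j}$. Then $\sum t_j^q<\infty$ and
$H_j\leq1+t_j$. Below, $\Gamma$ denotes constants that depend only on
$q$ and $\{s_j\}$.

\emph{Step 1: a ball of large index is maximal on a set of controlled
measure.} Let $\Omega'$ be a nonempty open set with closure in $\Omega$.
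If $H_j(\theta)>1$, then $\theta$ is within $\sqrt{2t_j}$ of $w_j$ or of
$-w_j$. Suppose that $t_j\leq1$ for $j\geq m$. Since $(c-1)/2\geq q$,
the points within $\sqrt{2t_j}+2N^{-2}$ of $\pm w_j$, for some
$m\leq j\leq N$, form a set of measure at most
$$\Gamma\sum_{j\geq m}t_j^q+\Gamma/N.$$
Fix any $m$ so large that the first term is less than
$\omega(\Omega')/2$. For all large $N$, we find $\theta_0\in\Omega'$
such that the cap with centre $\theta_0$ and radius $2N^{-2}$ lies in
$\Omega$, and on it $H_j\leq1$ for $m\leq j\leq N$.

Take $l$ with $N+1<2l\leq\phi(N)$ and $|w_{2l}-\theta_0|\leq N^{-2}$.
One of the indices $n\in\{2l-1,2l\}$ satisfies
$\langle w_n,s_n\rangle\geq0$, and then $H_n(w_n)\geq1+2^{-n}$. As $H_n$
is $2$-Lipschitz, $H_n>1$ on the cap $Z$ with centre $w_n$ and radius
$2^{-\phi(N)-2}$. For large $N$, this cap is contained in the previous
one and $\omega(Z)\geq2^{-c\phi(N)}$.

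At each point of $Z$, the supremum $\sup_{j\geq m}H_j$ exceeds $1$.
Since $t_j\to0$, it is attained, necessarily at an index larger than
$N$. Hence there is $i>N$ such that the set $Z_i\subset Z$ where $H_i$
attains this supremum satisfies
$$\omega(Z_i)\geq2^{-i}\omega(Z)\geq i\tau_i.$$

\emph{Step 2: near ties have smaller measure.} If $z\in\R^c$, $b\in\R$
and $0<\mu\leq|b|/2$, then
$$\omega\{\theta;\ |\langle\theta,z\rangle+b|\leq\mu\}\leq\Gamma\mu/|b|.$$
Indeed, the set is empty unless $|z|\geq|b|/2$, and
$\langle\theta,z/|z|\rangle$ has a bounded density because $c\geq3$.
Apply this for each choice of signs in the absolute values that define
$H_i$ and $H_j$. Since $|2^{-i}-2^{-j}|\geq2^{-i-1}$ for $j\neq i$, we
obtain
$$\omega\{|H_i-1|\leq2\tau_i\}\leq\Gamma\tau_i,\qquad
\omega\{|H_i-H_j|\leq\mu_i\}\leq\Gamma\tau_i^{q+1}.$$
At most $\Gamma\tau_i^{-q}$ indices $j$ satisfy $t_j>\tau_i$. The first
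set and the sets corresponding to these indices $j\neq i$ therefore have
total measure at most $\Gamma\tau_i$. For large $N$, this is less than
$i\tau_i$, so some $\theta\in Z_i$ avoids all of them.

At this point $H_i(\theta)>1+2\tau_i$, and \eqref{margin} holds when
$t_j>\tau_i$. It also holds when $t_j\leq\tau_i$, because then
$H_j\leq1+\tau_i$. Since $i>N$ and $N$ is arbitrarily large, the lemma
follows.
\end{proof}

\begin{theorem}\label{finitethm}
There is a symmetric rotund set $R\subset X$ such that $a_R(\Omega)$ is
not relatively norm compact whenever $E$ is a $c$-dimensional subspace
of $X^*$ and $\Omega$ is a nonempty relatively open subset of $S_E$.
\end{theorem}

\begin{proof}
Enumerate as $(F_k,m_k)$, $k\in\N$, all pairs $(F,m)$ where $F$ is
spanned by $c$ basis vectors and $m\in\N$. Take pairwise disjoint
infinite sets $I_k\subset\N$, and let
$Q=\{x\in X;\ |x(n)|\leq2^{-n}\text{ for all }n\}$.

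\emph{Construction.} Fix $k$, and write $F=F_k$, $m=m_k$ and
$I_k=\{n_1<n_2<\ldots\}$. Identify $F$ with $\R^c$, and let $O\subset F$
be the Euclidean unit ball. Put $y_{2l}=-y_{2l-1}=e_{n_l}$ and
$G_j=w_j+y_j+2^{-j}O$. Define
\begin{align*}
D&=\cconv\Bigl(\tfrac1mQ\cup\bigcup_{j\geq m}\pm G_j\Bigr),\\
C&=\cconv\Bigl(\tfrac1{2m}Q\cup\bigcup_{j\geq m}\pm(1-\mu_j^2)G_j\Bigr).
\end{align*}
We check that the set $\Xi$ of Lemma~\ref{sandwich} is contained in
$\Sigma$. For $N\geq m$, let $C''_N$ be the closed convex hull of the
generators of $C$ with $j>N$, and $C'_N$ that of the remaining ones. By
weak compactness, $C=\conv(C'_N\cup C''_N)$. Since $\|\cdot\|_D<1$ on
$C'_N$, we have $\Xi\subset C''_N$ for every $N$. As $y_j\to0$ weakly,
$\limsup_N\sup f(C''_N)\leq\sup f(O)$ for each $f\in X^*$. Hence
$\Xi\subset O$. Moreover, $O\subset D$, because each point of $\Sigma$
is a weak cluster point of $\{w_j+y_j\}$. Thus $\Xi\subset\Sigma$.

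Lemma~\ref{sandwich} gives a symmetric rotund set $R_k$ with
$C\subset R_k\subset D$. These sets are uniformly bounded, and we put
$R=\sum_k2^{-k}R_k$.

\emph{Lack of compactness.} Let $E$ and $\Omega$ be given. Choose $F$,
spanned by $c$ basis vectors, such that the restriction map $E\to F^*$
is bijective. For $\theta\in\Sigma$, let $f_\theta\in E$ be the element
that restricts to $\langle\theta,\cdot\rangle$. Write
$f_\theta(e_n)=\langle\theta,\xi_n\rangle$. Then $\sum|\xi_n|^q<\infty$.
Let $\widetilde\Omega=\{\theta;\ f_\theta/\|f_\theta\|\in\Omega\}$.

For each $k$, the vectors $s_{2l}=-s_{2l-1}=\xi_{n_l}$ satisfy the
assumptions of Lemma~\ref{balls}. In the proof of that lemma, $m$ is
only required to make $\sum_{j\geq m}t_j^q$ small, and the constant in
Step~1 depends only on $c$. Since $n_l\geq l$, the same $m$ works for
all the sets $I_k$. Fix such an $m$ for $\widetilde\Omega$, so large
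that also $\sup f_\theta(Q)\leq m$ for all $\theta\in\Sigma$. Let $k$ be
the index of $(F,m)$.

For infinitely many $i$, we obtain $\theta_i\in\widetilde\Omega$
satisfying \eqref{margin}. Write $f_i=f_{\theta_i}$ and
$h_i=H_i(\theta_i)\leq2$. One of the two sets $\pm G_i$, say $G$,
satisfies $\sup f_i(G)=h_i$. On $-G$ and on $\frac1mQ$ we have
$f_i\leq1$. Hence, by \eqref{margin}, $f_i\leq h_i-\mu_i$ on the closed
convex hull $D'$ of the generators of $D$ other than $G$. Write
$$a_{R_k}(f_i)=(1-\lambda)x+\lambda x',\qquad x\in G,\ x'\in D',\
\lambda\in[0,1].$$
Since $(1-\mu_i^2)G\subset R_k$, we have
$(1-\mu_i^2)h_i\leq h_i-\lambda\mu_i$. So $\lambda\leq2\mu_i$.
Therefore the distance from $a_{R_k}(f_i)$ to $\{\pm(w_i+y_i)\}$ tends
to zero.

Let $y_i^*$ be the coordinate functional corresponding to $y_i$. We have
shown that $|y_i^*(a_{R_k}(f_i))|\to1$ along our indices. For $k'\neq k$,
the disjointness of $I_k$ and $I_{k'}$ gives
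$\sup|y_i^*(R_{k'})|\to0$. By Fact~\ref{basic} and dominated
convergence,
$$|y_i^*(a_R(f_i))|\to2^{-k}.$$
The functionals $y_i^*$ tend to zero uniformly on compact sets, and
$a_R(f_i)\in a_R(\Omega)$. This completes the proof.
\end{proof}

\section{Contact points of parallel flats: the infinite-codimensional
case}\label{infinite}

If $Y$ has finite codimension, weak convergence of the contact points
implies convergence of the corresponding translates of $Y$. In infinite
codimension this is false, and the jump must be made parallel to $Y$. We
do so by encoding the jump in the supporting functional.

\begin{lemma}\label{coding}
There are a closed symmetric set $\T\subset\SX$ and an odd, norm-to-weak
continuous map $v:\T\to B_X$ with the following properties.
\begin{enumerate}
\item[(i)] $|g'(v(g))|\leq\frac12\bigl(1-|g'(Jg)|\bigr)$ for all
$g,g'\in\T$. In particular, $g(v(g))=0$.
\item[(ii)] Every connected subset of $\T$ has diameter at most $1$.
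\item[(iii)] If $Y\subset X$ has infinite dimension and infinite
codimension, there are $g_n\to g$ in $\T\cap Y^\perp$ with $v(g)=0$ and
$v(g_n)\in S_Y$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\epsilon_k\downarrow0$ with $\epsilon_1\leq10^{-3}$ and
$10\epsilon_k\leq\Delta(4^{-k}/2)$. Let $U_j$ and $V_j$ be given by
Theorem~\ref{OS}. Equip $X^*\times X$ with the maximum norm. By
separability, there are maps $\sigma_k:X^*\times X\to\N$ $(k\geq0)$ with
pairwise disjoint ranges, such that the values of $\sigma_k$ are odd and
at least $k+1$, and its fibres have diameter at most
$4^{-k-1}\epsilon_{k+1}$.

A \emph{branch} consists of $n\in\N\cup\{\infty\}$, a vector $z\in X$
and functionals $u_0,u_1,\ldots$, subject to three conditions.
\begin{enumerate}
\item[(a)] If $n=\infty$, then $z=0$. Otherwise, $z\in V_{2n}$ and the
first $n$ coordinates of $z$ vanish.
\item[(b)] $u_k\in U_{m_k}$ for each $k\geq0$, where
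$$m_k=\sigma_k\Bigl(\sum_{i<k}4^{-i}u_i,\ z_k\Bigr),\qquad
z_k=\begin{cases}0&\text{if }k<n,\\ z&\text{if }k\geq n.\end{cases}$$
\item[(c)] The functional $f=\sum_{k\geq0}4^{-k}u_k$ satisfies $f(z)=0$.
\end{enumerate}
Note that $\frac23\leq\|f\|\leq\frac43$. Put $g=f/\|f\|$.

Let us compare two branches, using primes for the second one. If
$m_k=m'_k$ for all $k$, then $f=f'$ and $z=z'$. Otherwise, let $k$ be the
first index with $m_k\neq m'_k$. Then $k\geq1$, and the equality
$m_{k-1}=m'_{k-1}$ gives
\begin{equation}\label{split}
f-f'=r+\sum_{i\geq k-1}4^{-i}(u_i-u'_i),\qquad
\max\{\|r\|,\|z_{k-1}-z'_{k-1}\|\}\leq4^{-k}\epsilon_k.
\end{equation}
In particular, $\|f-f'\|\leq11\cdot4^{-k}$. We claim that
\begin{equation}\label{est}
\tfrac12\,4^{-k}\leq\|g\pm g'\|,\qquad\|g-g'\|\leq33\cdot4^{-k},\qquad
|g'(z)|\leq5\epsilon_k.
\end{equation}

The second inequality follows from $\|g-g'\|\leq2\|f-f'\|/\|f\|$. For
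the first, let $x=Ju_k\in V_{m_k}$. The number $m_k$ differs from every
$m_i$ with $i\neq k$ and from every $m'_i$. Hence, by \eqref{split},
$$(f-f')(x)\geq(1-12\epsilon_1)4^{-k},\qquad
|f'(x)|\leq\tfrac43\epsilon_1.$$
Let $t\in\R$. If $|1-t|\geq18\cdot4^{-k}$, then
$$\|f-tf'\|\geq|1-t|\,\|f'\|-\|f-f'\|\geq4^{-k}.$$
If $|1-t|<18\cdot4^{-k}$, then
$$\|f-tf'\|\geq(f-tf')(x)\geq(1-36\epsilon_1)4^{-k}\geq\tfrac23\,4^{-k}.$$
Dividing by $\|f\|$, we obtain the first inequality.

For the third, suppose first that $\min\{n,n'\}<k$. By \eqref{split},
both $z_{k-1}$ and $z'_{k-1}$ are nonzero, so $\|z-z'\|\leq\epsilon_k$.
Then $|g'(z)|=|g'(z-z')|\leq\epsilon_k$. Suppose next that $n,n'\geq k$;
we may assume that $n<\infty$. The even number $2n$ and the odd numbers
$m_i,m'_i$ $(i\geq k-1)$ are all at least $k$. So $|u_i(z)|$ and
$|u'_i(z)|$ are at most $\epsilon_k$ for these $i$. By (c) and
\eqref{split},
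$$|f'(z)|=|(f-f')(z)|\leq12\cdot4^{-k}\epsilon_k\leq3\epsilon_k.$$
This proves \eqref{est}. In both cases, the first $k$ coordinates of
$z-z'$ have modulus at most $\epsilon_k$.

Let $\T_0$ be the set of all $\pm g$ arising from branches, and put
$v(\pm g)=\pm z$. By \eqref{est} and the last observation, $v$ is well
defined and each of its coordinates is uniformly continuous on $\T_0$.
Hence $v$ extends to an odd, norm-to-weak continuous map from
$\T=\overline{\T_0}$ into $B_X$.

(i) On $\T_0$, the inequality follows from (c), \eqref{est}, \eqref{uc}
and the choice of $\epsilon_k$. It passes to $\T$ by continuity.

(ii) Group the branches according to $(m_0,m_1,m_2,m_3)$. By
\eqref{est}, the points $\pm g$ that come from different groups are at
distance at least $4^{-3}/2$. Those that come from one group lie in two
opposite balls of radius $1/2$ with centres on the sphere. These balls
are disjoint, so a connected subset of $\T$ lies in one of them.

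(iii) Since $Y^\perp$ is infinite-dimensional, we can choose recursively
$u_k\in U_{m_k}\cap Y^\perp$ for $n=\infty$ and $z=0$. This is a branch,
and it gives $g$. For finite $n$, choose $z\in V_{2n}\cap Y$ whose first
$n$ coordinates vanish. Keep $u_0,\ldots,u_{n-1}$, which still satisfy
(b), and continue the recursion in $Y^\perp$ with this $z$. Condition
(c) holds because $z\in Y$. The resulting functionals $g_n$ converge to
$g$.
\end{proof}

\begin{theorem}\label{infinitethm}
Let $\T$ and $v$ be as in Lemma~\ref{coding}. There is a symmetric
rotund body $A_1$ such that
$$a_{A_1}(g)=2Jg+v(g)\qquad(g\in\T)$$
and $a_{A_1}$ is norm continuous at each point of $\SX\setminus\T$.
\end{theorem}

\begin{proof}
Put $x_g=Jg+v(g)$ and
\begin{gather*}
C_0=\cconv\{x_g;\ g\in\T\},\qquad C=B_X+C_0,\\
D=\{x\in4B_X;\ g(x)\leq2\text{ for all }g\in\T\}.
\end{gather*}
By Lemma~\ref{coding}(i), for $g,g'\in\T$,
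\begin{equation}\label{support}
g(x_g)=1,\qquad g(x_{g'})\leq\tfrac12\bigl(1+g(Jg')\bigr)\leq1.
\end{equation}
Thus $C\subset D\cap3B_X$.

Fix $g\in\T$. If $g(x_{g_n})\to1$, then $g_n\to g$ by \eqref{support}
and \eqref{uc}, and so $x_{g_n}\to x_g$ weakly. By Milman's theorem,
each extreme point of the face $C_0\cap\{g=1\}$ is a weak limit of
points $x_{g_n}$. Hence this face is $\{x_g\}$, and
\begin{equation}\label{face}
C\cap\{g=2\}=\{Jg+x_g\}.
\end{equation}

Let $x=b+y$, with $b\in B_X$ and $y\in C_0$, belong to the set $\Xi$ of
Lemma~\ref{sandwich}. Since $\|x\|\leq3$, there are $g_n\in\T$ with
$g_n(x)\to2$. Then $g_n(b)\to1$. By \eqref{uc}, $\{g_n\}$ converges to
the functional $g$ with $Jg=b$. So $g\in\T$, $g(x)=2$, and $x=Jg+x_g$.
If $x$ is the midpoint of a segment in $C$, then $g=2$ on that segment,
which is trivial by \eqref{face}.

Lemma~\ref{sandwich} now gives a symmetric rotund body $A_1$ between $C$
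and $D$. By \eqref{face}, $a_{A_1}(g)=Jg+x_g$ for $g\in\T$. Finally, let
$f\in\SX$ and suppose that $a_{A_1}(f)\in\Xi$. Then
$a_{A_1}(f)=Jg+x_g$ for some $g\in\T$. Since $x_g+B_X\subset A_1$, we
get $f(Jg)=1$, that is, $f=g$. Consequently every
$f\in\SX\setminus\T$ strongly exposes $A_1$, and Fact~\ref{basic}
applies.
\end{proof}

\section{The example and final remarks}\label{final}

The two constructions cannot simply be added, since their jumps might
interfere. We first switch off the set $R$ of Theorem~\ref{finitethm}
at the functionals of $\T$.

\begin{lemma}\label{glue}
There are a symmetric rotund set $A_2$, a norm continuous map
$b:\SX\to X$, and a continuous function $\beta:\SX\to[0,\infty)$
vanishing exactly on $\T$, such that
$$a_{A_2}(f)=b(f)+\beta(f)a_R(f)\qquad(f\in\SX).$$
\end{lemma}

\begin{proof}
For $x\in2B_X$ and $\delta\in(0,1)$, let
$$M(x,\delta)=\bigcup_{0\leq\lambda\leq1}
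\bigl[\lambda(x+\delta R)+(2-\lambda-\lambda^2)B_X\bigr].$$
This set is weakly compact. It is convex because $2-\lambda-\lambda^2$
is concave and nonnegative on $[0,1]$. For $f\in\SX$, put
$t=f(x)+\delta\sup f(R)$. The function $\lambda t+2-\lambda-\lambda^2$
has a unique maximum point in $[0,1]$, namely
$$\lambda_{x,\delta}(f)=\min\{1,(t-1)^+/2\},$$
and this point depends continuously on $f$. So $M(x,\delta)$ is rotund
and, with $\lambda=\lambda_{x,\delta}(f)$,
$$a_{M(x,\delta)}(f)=\lambda x+(2-\lambda-\lambda^2)Jf
+\lambda\delta\,a_R(f).$$

Let $g\in\SX\setminus\T$. By \eqref{uc}, $\sup_{f\in\T}|f(Jg)|<1$. For
small $\delta$ and $x=(1+\delta)Jg$, the functions
$\lambda_{\pm x,\delta}$ therefore vanish on $\T$, while
$\lambda_{x,\delta}(g)>0$. By the Lindel\"of property, there are
countably many such pairs $(x_i,\delta_i)$ for which the sets
$\{\lambda_{x_i,\delta_i}>0\}$ cover $\SX\setminus\T$. Since
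$M(-x,\delta)=-M(x,\delta)$, it suffices to take
$$A_2=\sum_i2^{-i}\bigl(M(x_i,\delta_i)+M(-x_i,\delta_i)\bigr)$$
and to apply Fact~\ref{basic}.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
Let $1<p<\infty$, $q=p/(p-1)$, $X=\ell_p$ and $\epsilon>0$. There is a
symmetric rotund body $A$, with $B_X\subset A\subset(1+\epsilon)B_X$ and
with uniformly smooth gauge, that has the following property.

Let $Y$ be an infinite-dimensional closed subspace of $X$ whose
codimension is infinite or at least $2q+1$, and let $d\geq0$. Then there
are $x_n\to x$ in $X$ such that the sets $B_n=x_n+Y$ and $B=x+Y$
satisfy:
\begin{enumerate}
\item[(i)] $\dist(A,B_n)=\dist(A,B)=d$;
\item[(ii)] $\m(A,B_n)=\{a_n\}$ and $\m(A,B)=\{a\}$ are singletons;
\item[(iii)] $a_n\to a$ weakly, but $\inf_n\|a_n-a\|>0$.
\end{enumerate}
In particular, $B_n\to B$ in the Hausdorff metric, while $\{a_n\}$ has
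no norm convergent subsequence.
\end{theorem}

\begin{proof}
Let $A=B_X+\eta(A_1+A_2)$, where $\eta>0$ is so small that
$A\subset(1+\epsilon)B_X$. This body is symmetric and rotund. Its support
function is the sum of the norm of $\ell_q$ and a continuous seminorm,
so it is a uniformly convex norm. Hence $\|\cdot\|_A$ is uniformly
smooth. For $f\in\SX$,
\begin{equation}\label{contact}
a_A(f)=Jf+\eta\bigl(a_{A_1}(f)+b(f)+\beta(f)a_R(f)\bigr).
\end{equation}

We claim that there are $f_n\to f$ in $\SX\cap Y^\perp$ such that the
points $a_n=a_A(f_n)$ and $a=a_A(f)$ satisfy
\begin{equation}\label{claim}
\dist(a_n-a,Y)\to0,\qquad\liminf_n\|a_n-a\|>0.
\end{equation}

If $Y$ has infinite codimension, let $f_n=g_n$ and $f=g$ be given by
Lemma~\ref{coding}(iii). Since $\beta=0$ on $\T$,
Theorem~\ref{infinitethm} and \eqref{contact} yield
$\|a_n-a-\eta v(g_n)\|\to0$. As $v(g_n)\in S_Y$, we obtain
\eqref{claim}.

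If $Y$ has finite codimension, take a subspace $E\subset Y^\perp$ of
dimension $c$, with $c$ as in Section~\ref{finite}. The sphere $S_E$ is
connected and has diameter $2$, so it is not contained in $\T$. Choose a
nonempty relatively open $\Omega\subset S_E$ whose closure misses $\T$.
By Theorem~\ref{finitethm}, the restriction of $a_R$ to the compact set
$\overline\Omega$ is not norm continuous. On $\overline\Omega$, the maps
$J$, $a_{A_1}$, $b$ and $\beta$ are continuous, and $\beta>0$. By
\eqref{contact}, the restriction of $a_A$ to $\overline\Omega$ is not
norm continuous either. So there are $f_n\to f$ in $\overline\Omega$
with $\inf_n\|a_n-a\|>0$. Since $a_n\to a$ weakly and $X/Y$ is
finite-dimensional, \eqref{claim} follows.

Choose $y_n\in Y$ with $a_n-y_n\to a$, and put
$$x_n=a_n-y_n+dJf_n,\qquad x=a+dJf.$$
Then $x_n\to x$. The functional $f_n$ is constantly equal to
$\sup f_n(A)+d$ on $B_n$. Hence every point of $A$ other than $a_n$ is
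at distance greater than $d$ from $B_n$. On the other hand,
$a_n+dJf_n\in B_n$. The same argument applies to $B$, and this proves
(i) and (ii). After discarding finitely many terms, (iii) follows from
Fact~\ref{basic} and \eqref{claim}.
\end{proof}

\begin{corollary}\label{projection}
For $1<p<\infty$, the space $\ell_p$ has an equivalent rotund and
uniformly smooth norm, arbitrarily close to the usual one, in which the
metric projection onto every infinite-dimensional closed subspace of
codimension at least $2q+1$, finite or infinite, is discontinuous. For
$p=2$, this includes all codimensions from $5$ on.
\end{corollary}

\begin{proof}
Use the norm $\|\cdot\|_A$ and Theorem~\ref{main} with $d=0$. Since
$A\cap(x_n+Y)=\{a_n\}$, the nearest point to $x_n$ in $Y$ is $x_n-a_n$.
Likewise, the nearest point to $x$ is $x-a$. We have $x_n\to x$, but
$x_n-a_n\not\to x-a$.
\end{proof}

Let us finally discuss the restrictions on $Y$. If $Y$ is
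finite-dimensional, the contact points of convergent tangent translates
lie in a compact set, and so they converge. The next proposition shows
that the bound on the codimension cannot be lowered by more than two.
Its proof uses the familiar count of caps on an outer parallel body
(cf.\ \cite{Dudley}).

\begin{proposition}\label{optimal}
Let $A$ be a bounded rotund body in $X=\ell_p$, and let $k$ be an
integer with $1\leq k<2q-1$. There is a subspace $Y$ of codimension $k$
such that every nonzero $f\in Y^\perp$ strongly exposes $A$.
Consequently, if $x_n\to x$, $A\cap(x+Y)=\{a\}$ and
$a_n\in A\cap(x_n+Y)$, then $a_n\to a$.
\end{proposition}

\begin{proof}
Let $Q_n$ be the projection that deletes the first $n$ coordinates. For
$\epsilon\in(0,1)$, let $N_\epsilon$ be the set of all $f\in X^*$ such
that, for all $\alpha>0$ and $n\in\N$, some $x\in A$ satisfies
$f(x)>\sup f(A)-\alpha$ and $\|Q_nx\|>\epsilon$. This is a closed cone.
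If $f\neq0$ belongs to no $N_\epsilon$, its maximizing sequences are
relatively compact, and so $f$ strongly exposes $A$.

Let $\mathcal F_\epsilon$ be the closed set of all operators
$L:X\to\R^k$ such that $L^*\theta\in N_\epsilon$ for some Euclidean unit
vector $\theta$. We show that it has empty interior. Suppose that it
contains a closed ball with centre $L_0$ and radius $r\leq1$. Let $O$ be
the Euclidean unit ball of $\R^k$, and put
$W(L)=\mathrm{vol}(L(A)+O)$. This function is bounded on bounded sets.
Fix $M\in\N$ and let $s=rM^{-1/q}$.

Let $L\in\mathcal F_\epsilon$, with $L^*\theta\in N_\epsilon$. Choose a
maximizing sequence $\{x_n\}\subset A$ for $L^*\theta$, and finitely
supported $g_n\in\SX$ vanishing on $e_1,\ldots,e_n$, such that
$g_n(x_n)>\epsilon$. Put $L_n=L+s\,g_n(\cdot)\theta$. Then $L_n\to L$
pointwise. Along a subsequence, $L_nx_n\to z$, where
$$\langle\theta,z\rangle\geq\sup\langle\theta,L(A)\rangle+s\epsilon.$$
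The ball $z+O$ has a cap of height $s\epsilon$ outside $L(A)+O$. Each
interior point of $z+O$ or of $L(A)+O$ eventually belongs to
$L_n(A)+O$. By Fatou's lemma, for arbitrarily large $n$,
$$W(L_n)\geq W(L)+\gamma(s\epsilon)^{(k+1)/2},$$
where $\gamma>0$ depends only on $k$.

Starting from $L_0$, perform this step $M$ times, with disjointly
supported functionals. By H\"older's inequality, all the operators
obtained are within $sM^{1/q}=r$ of $L_0$, so the iteration is
legitimate. It increases $W$ by at least
$$\gamma(r\epsilon)^{(k+1)/2}M^{1-(k+1)/(2q)},$$
which tends to infinity with $M$. This is a contradiction.

By Baire's theorem, some surjective $L$ belongs to no
$\mathcal F_{1/n}$, $n\geq2$. Take $Y=\ker L$. For the last assertion,
$x+Y$ misses the interior of $A$, so some nonzero $f\in Y^\perp$
supports $A$ at $a$. Then $f(a_n)=f(x_n)\to f(x)=f(a)$, and hence
$a_n\to a$.
\end{proof}

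For each $p$, Theorem~\ref{main} and Proposition~\ref{optimal} leave
exactly two codimensions undecided. In the Hilbertian case, the
remaining question is the following.

\begin{problem*}
Does every equivalent rotund norm on $\ell_2$ admit subspaces of
codimension $3$ and $4$ with continuous metric projection?
\end{problem*}

\end{document}
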